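# Short Recovery Proofs for Alternating Projections in Tensor RPCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery theorems of Qiu, Wang, Tang, Meng and Yao (2022) for APT and EAPT, two alternating projection methods for tensor robust principal component analysis (RPCA) under the transformed t-SVD. We prove both theorems and the initialization guarantee with four short lemmas and one induction. The proof needs no series expansion, no alignment of singular vectors and no symmetry.

The setting is the original one. An $n\times n\times q$ tensor is the sum of an $\alpha$-sparse tensor and a $\mu$-incoherent tensor of known multi-rank, with rank sum $s$ and condition number $\kappa$. The thresholds are tuned as in the original work, with decay rate in $[1/16,1)$. We obtain linear convergence to the ground truth when $\alpha\lesssim 1/(\mu s\kappa)$ for APT and when $\alpha\lesssim 1/(\mu s\kappa^2)$ for EAPT. The original conditions imply these.

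## 1. Introduction

Videos and hyperspectral images are three-way arrays that often have low-dimensional structure apart from a few grossly wrong entries. Tensor RPCA, which extends the matrix problem of Candès et al. (2011), asks for the two parts of an observation $\mathcal D=\mathcal L^*+\mathcal S^*$, where $\mathcal L^*$ has low rank and $\mathcal S^*$ is sparse. In the t-SVD framework (Kilmer & Martin, 2011; Kernfeld et al., 2015), rank is measured slice by slice after a unitary transform along the third mode.

Qiu et al. (2022) introduced two nonconvex solvers for this model. APT alternates rank truncation with hard thresholding. EAPT makes the truncation cheaper by first projecting onto the tangent space at a trimmed copy of the current iterate. Their main result is that both methods converge linearly to $(\mathcal L^*,\mathcal S^*)$. Its proof takes twenty lemmas and three intermediate theorems, and it expands eigenvectors in a Neumann series three times: for the initialization, for APT and for EAPT.

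In this paper, we treat all three stages together. Each low-rank iterate is the truncation of a perturbed tensor $\mathcal L^*+\mathcal Z$. We measure $\mathcal Z$ by one number, the factor by which multiplication by $\mathcal Z$ can enlarge a combined spectral and row norm. Our contributions are the following; Table 1 compares them with earlier analyses.

- We derive the incoherence, the row error and the entrywise error of a truncation from a single identity, for any perturbation that is small in this sense.
- We show that, along the iteration, trimming is multiplication by a diagonal tensor close to the identity. EAPT therefore needs only one lemma more than APT.
- For the same algorithms, model and parameters, we remove a factor $\sqrt q$ from the sparsity condition of APT and a factor of at least $s\kappa$ from that of EAPT, up to absolute constants.

*Table 1. Analyses of fixed-rank alternating projections. For matrices, $s$ is the rank. "Tolerance" is the order of the admissible $\alpha$ at a fixed decay rate.*

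| analysis | setting | trimming | entrywise control by | tolerance |
|---|---|---|---|---|
| Cai et al. (2019) | matrix RPCA | ✓ | Neumann series | at most $1/(\mu s^2\kappa^3)$ |
| Qiu et al. (2022), APT | tensor RPCA | ✗ | Neumann series | $1/(\mu s\kappa\sqrt q)$ |
| Qiu et al. (2022), EAPT | tensor RPCA | ✓ | Neumann series | at most $1/(\mu s^2\kappa^3)$ |
| Deng & Wang (2025) | distance matrices | ✗ | Procrustes alignment | $1/(\mu s\kappa^2)$ |
| this paper, APT | tensor RPCA | ✗ | identity (5) | $1/(\mu s\kappa)$ |
| this paper, EAPT | tensor RPCA | ✓ | identity (5) | $1/(\mu s\kappa^2)$ |

**Notations.** Calligraphic letters are tensors, by default in $\mathbb C^{n\times n\times q}$, and bold capitals are matrices. Horizontal, lateral and frontal slices are written $\mathcal X(i,:,:)$, $\mathcal X(:,j,:)$ and $\mathcal X(:,:,t)$. The largest modulus of an entry is $\|\mathcal X\|_\infty$, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix, $\|\cdot\|$ is the spectral norm. A hypothesis $A\lesssim B$ means $A\le cB$ for a sufficiently small absolute constant $c>0$.

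## 2. Preliminaries

Fix any unitary $\Phi\in\mathbb C^{q\times q}$. The transformed slices of $\mathcal X$ are $\hat{\mathbf X}_c=\sum_t\Phi_{ct}\mathcal X(:,:,t)$ for $c=1,\dots,q$. The product $\mathcal X\mathcal Y$, the adjoint $\mathcal X^H$, the pseudoinverse $\mathcal X^\dagger$ and the identity $\mathcal I$ are defined on each transformed slice separately. The singular values of $\mathcal X$ are those of its transformed slices, and $\|\mathcal X\|=\max_c\|\hat{\mathbf X}_c\|$. Since $\Phi$ is unitary,

$$\|\mathcal X(i,:,:)\|_F^2=\sum_c\|\hat{\mathbf X}_c(i,:)\|_2^2. \tag{1}$$

**Definition 2.1 (multi-rank and t-SVD).** The multi-rank of $\mathcal X$ is $\boldsymbol r=(r_1,\dots,r_q)$ with $r_c=\operatorname{rank}\hat{\mathbf X}_c$, and we put $s=\sum_c r_c$. The t-SVD $\mathcal X=\mathcal U\Sigma\mathcal V^H$ collects the compact SVDs of the $\hat{\mathbf X}_c$, padded with zeros to a common size. The column and row projectors of $\mathcal X$ are
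$$\mathcal P=\mathcal U\mathcal U^H=\mathcal X\mathcal X^\dagger,\qquad \mathcal Q=\mathcal V\mathcal V^H=\mathcal X^\dagger\mathcal X.$$

By (1), $\|\mathcal P(i,:,:)\|_F=\|\mathcal U(i,:,:)\|_F$, and likewise for $\mathcal Q$ and $\mathcal V$.

**Definition 2.2 (truncation and tangent projection).** The truncation $H_{\boldsymbol r}(\mathcal M)$ keeps the $r_c$ leading terms of the SVD of each $\hat{\mathbf M}_c$. The largest kept and the largest discarded singular values are
$$\bar\sigma_1(\mathcal M)=\|H_{\boldsymbol r}(\mathcal M)\|,\qquad \bar\sigma_{s+1}(\mathcal M)=\|\mathcal M-H_{\boldsymbol r}(\mathcal M)\|.$$
At a tensor with projectors $\mathcal P,\mathcal Q$, the projection onto the tangent space $\mathbb T$ of the fixed multi-rank manifold is

$$P_{\mathbb T}(\mathcal M)=\mathcal P\mathcal M+(\mathcal I-\mathcal P)\mathcal M\mathcal Q=\mathcal M-(\mathcal I-\mathcal P)\mathcal M(\mathcal I-\mathcal Q). \tag{2}$$

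We use two textbook facts (Horn & Johnson, 2013). By *Weyl's inequality*, adding $\mathbf Z$ to a matrix moves each ordered singular value by at most $\|\mathbf Z\|$. By *Schur's bound*, a matrix whose absolute row and column sums are at most $h$ has spectral norm at most $h$.

## 3. Related Work

Recovery under the t-SVD has been proved for convex programs (Lu et al., 2019; Lu, 2021) and for scaled gradient descent (Wu, 2025). Those results concern other algorithms. The analysis of APT and EAPT by Qiu et al. (2022) follows the matrix analyses of Netrapalli et al. (2014) and Cai et al. (2019). We keep their plan of alternately bounding the entrywise errors of the two components. Our Lemma A.2, Lemma A.1(b) and the spectral part of Lemma A.1(c) are standard in that line of work. That the normal component of $\mathcal L^*$ is quadratic in the error is also known (Wei et al., 2016; Cai et al., 2019).

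A second line of work studies the row norms of perturbed singular vectors (Cape et al., 2019; Abbe et al., 2020; Ding & Chen, 2020). Wang & Wei (2024) apply it to robust matrix completion. From this literature we take the idea of bounding a row norm by a constant plus a small multiple of itself.

The closest series-free argument we know is that of Deng & Wang (2025), for robust multidimensional scaling with a positive semidefinite Gram matrix. Like Cai et al. (2021) for Hankel matrices, they show that untrimmed tangent-space iterates remain incoherent. Their proof aligns eigenvectors by rotations, imports perturbation lemmas from Ding & Chen (2020), carries three induction hypotheses, and treats the initialization separately. It covers neither tensors nor trimming.

Finally, Cai et al. (2026) analyze matrix completion in a "sharp norm" that combines spectral, row, column and entrywise norms, and they bound the normal component quadratically in it. Our norm $\nu$ is a one-sided tensor version of its first two terms. We add three things: the operator norm induced by $\nu$ as the measure of a perturbation, the resulting argument with projectors in Lemma A.3, and the treatment of trimming in Lemma A.4.

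## 4. Alternating Projections for Tensor RPCA

We recall the algorithms of Qiu et al. (2022). Let $\mathsf T_\zeta$ set to zero all entries of modulus at most $\zeta$, and put $\rho=\mu s/(nq)$. Both methods start from $\mathcal L_{-1}=0$ and compute

$$\mathcal L_k=H_{\boldsymbol r}(\mathcal M_k)\quad(k\ge0),\qquad \mathcal S_k=\mathsf T_{\zeta_k}(\mathcal D-\mathcal L_k)\quad(k\ge-1). \tag{3}$$

They differ in the choice of $\mathcal M_k$ and $\zeta_k$.

### 4.1. Initialization and APT

**Initialization.** Both methods take
$$\zeta_{-1}=\beta_{\rm init}\,\bar\sigma_1(\mathcal D),\qquad \mathcal M_0=\mathcal D-\mathcal S_{-1},\qquad \zeta_0=\beta_0\,\bar\sigma_1(\mathcal M_0).$$

**APT.** For $k\ge1$,
$$\mathcal M_k=\mathcal D-\mathcal S_{k-1},\qquad \zeta_k=\beta\gamma^{k-1}\bar\sigma_1(\mathcal M_k).$$

### 4.2. Trimming and EAPT

**Trim.** Given a t-SVD $\mathcal L=\mathcal U\Sigma\mathcal V^H$, multiply each $\mathcal U(i,:,:)$ by the weight
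$$w_i=\min\{1,\ \sqrt\rho/\|\mathcal U(i,:,:)\|_F\},$$
with $w_i=1$ for a zero slice. Rescale $\mathcal V$ by the same rule. The product of the three factors is then $\operatorname{Trim}(\mathcal L)$.

**EAPT.** For $k\ge1$, let $\mathbb T_{k-1}$ be the tangent space at $\operatorname{Trim}(\mathcal L_{k-1})$, and take
$$\mathcal M_k=P_{\mathbb T_{k-1}}(\mathcal D-\mathcal S_{k-1}),\qquad \zeta_k=\beta\big(\bar\sigma_{s+1}(\mathcal M_k)+\gamma^k\bar\sigma_1(\mathcal M_k)\big).$$

The line after equation (7) of Qiu et al. misprints the index of $\mathcal S$ in this threshold. We use the index that appears in their proofs.

## 5. Theoretical Guarantees

Let $\mathcal D=\mathcal L^*+\mathcal S^*$, where $\mathcal L^*\ne0$ has multi-rank $\boldsymbol r$. The tensors may be real or complex and need not be symmetric. The two assumptions are those of Qiu et al. (2022).

**Assumption 5.1 (incoherence).** The t-SVD factors of $\mathcal L^*$ satisfy $\|\mathcal U^*(i,:,:)\|_F^2\le\rho$ and $\|\mathcal V^*(i,:,:)\|_F^2\le\rho$ for every $i$, where $\rho=\mu s/(nq)$.

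**Assumption 5.2 (sparsity).** Every horizontal slice and every lateral slice of $\mathcal S^*$ has at most $\alpha nq$ nonzero entries.

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values of $\mathcal L^*$. Put
$$\kappa=\sigma_{\max}/\sigma_{\min},\qquad \eta=\alpha\mu s,\qquad \Omega=\operatorname{supp}\mathcal S^*.$$

**Proposition 5.3 (Initialization).** *Suppose that Assumptions 5.1 and 5.2 hold with $\alpha\le1/(512\mu s\kappa)$, that $\rho\sigma_{\max}\le\beta_{\rm init}\bar\sigma_1(\mathcal D)\le3\rho\sigma_{\max}$, and that $\beta_0=\rho/2$. Then $\operatorname{supp}\mathcal S_0\subseteq\Omega$ and*
$$\|\mathcal L_0-\mathcal L^*\|\le8\eta\sigma_{\max},\qquad \|\mathcal L_0-\mathcal L^*\|_\infty\le\tfrac14\rho\sigma_{\max},\qquad \|\mathcal S_0-\mathcal S^*\|_\infty\le\rho\sigma_{\max}.$$

For $\epsilon>0$, define
$$T_\epsilon=\max\Big\{1,\ 2+\frac{\log(5\mu s\sigma_{\max}/\epsilon)}{\log(1/\gamma)}\Big\},$$
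which is $\mathcal O(\log(1/\epsilon))$ as $\epsilon\to0$. The accuracy we seek after $T$ iterations is

$$\max\{\|\mathcal L_T-\mathcal L^*\|,\ \|\mathcal L_T-\mathcal L^*\|_\infty\}\le8\alpha\epsilon,\qquad \|\mathcal S_T-\mathcal S^*\|_\infty\le\frac{\epsilon}{nq}. \tag{4}$$

**Theorem 5.4 (Exact recovery by APT).** *In the setting of Proposition 5.3, run APT with $\beta=2\rho$ and $\gamma\in[1/16,1)$. For every $k\ge1$, we have $\operatorname{supp}\mathcal S_k\subseteq\Omega$ and*
$$\|\mathcal L_k-\mathcal L^*\|\le8\eta\gamma^{k-2}\sigma_{\max},\quad \|\mathcal L_k-\mathcal L^*\|_\infty\le\rho\gamma^{k-1}\sigma_{\max},\quad \|\mathcal S_k-\mathcal S^*\|_\infty\le4\rho\gamma^{k-1}\sigma_{\max}.$$
*Moreover, (4) holds for every $\epsilon>0$ and $T\ge T_\epsilon$.*

**Theorem 5.5 (Exact recovery by EAPT).** *In the setting of Proposition 5.3, suppose that $\alpha\le10^{-6}/(\mu s\kappa^2)$, and run EAPT with $\beta=\rho/2$ and $\gamma\in[1/16,1)$. For every $k\ge1$, we have $\operatorname{supp}\mathcal S_k\subseteq\Omega$ and*
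$$\|\mathcal L_k-\mathcal L^*\|\le10\eta\gamma^{k-1}\sigma_{\max},\quad \|\mathcal L_k-\mathcal L^*\|_\infty\le\tfrac14\rho\gamma^{k}\sigma_{\max},\quad \|\mathcal S_k-\mathcal S^*\|_\infty\le\rho\gamma^{k}\sigma_{\max}.$$
*Moreover, (4) holds for every $\epsilon>0$ and $T\ge T_\epsilon$.*

These statements contain Proposition 5.3 and Theorems 5.4 and 5.5 of Qiu et al. (2022). Those results assume
$$\alpha\lesssim\frac1{\mu s\kappa\sqrt q}\quad\text{(initialization and APT)},\qquad \alpha\lesssim\min\Big\{\frac1{\mu s^2\kappa^3},\frac{\sqrt q}{\mu^{1.5}s^2\kappa^2},\frac{\sqrt q}{\mu^2s^2\kappa}\Big\}\quad\text{(EAPT)}.$$
Since $q,s,\kappa\ge1$, these conditions imply ours. Our range of $\gamma$ contains the ranges $(1/16,1)$ and $(1/\sqrt{12},1)$ used in their proofs.

As in their main theorems, the thresholds depend on $\mu$ and $\sigma_{\max}$, and the iteration starts from the prescribed initialization. We do not treat the arbitrary warm starts of their auxiliary Theorems D.20 and D.24. All proofs are in Appendix A.

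## 6. Conclusion

Under incoherence, sparsity and the prescribed thresholds, the recovery guarantees for APT and EAPT reduce to a recursion for one number, the size of the perturbation entering the truncation. The transform $\Phi$ matters only in three elementary norm inequalities. We leave open whether EAPT with trimming tolerates $\alpha$ of order $1/(\mu s\kappa)$, as APT does.

## References

Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48(3), 2020.

Cai, H., Cai, J.-F., and Wei, K. Accelerated alternating projections for robust principal component analysis. *Journal of Machine Learning Research*, 20(1):685–717, 2019.

Cai, H., Cai, J.-F., Wang, T., and Yin, G. Accelerated structured alternating projections for robust spectrally sparse signal recovery. *IEEE Transactions on Signal Processing*, 69, 2021.

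Cai, J.-F., Lu, X., and You, J. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

Candès, E. J., Li, X., Ma, Y., and Wright, J. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

Cape, J., Tang, M., and Priebe, C. E. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Annals of Statistics*, 47(5), 2019.

Deng, T. and Wang, T. Robust multi-dimensional scaling via accelerated alternating projections. arXiv:2501.02208, 2025.

Ding, L. and Chen, Y. Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Transactions on Information Theory*, 66(11), 2020.

Horn, R. A. and Johnson, C. R. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

Kernfeld, E., Kilmer, M., and Aeron, S. Tensor–tensor products with invertible linear transforms. *Linear Algebra and its Applications*, 485:545–570, 2015.

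Kilmer, M. E. and Martin, C. D. Factorization strategies for third-order tensors. *Linear Algebra and its Applications*, 435(3):641–658, 2011.

Lu, C. Transforms based tensor robust PCA: Corrupted low-rank tensors recovery via convex optimization. In *ICCV*, pp. 1145–1152, 2021.

Lu, C., Feng, J., Chen, Y., Liu, W., Lin, Z., and Yan, S. Tensor robust principal component analysis with a new tensor nuclear norm. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 42(4):925–938, 2019.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., and Jain, P. Non-convex robust PCA. In *NIPS*, pp. 1107–1115, 2014.

Qiu, H., Wang, Y., Tang, S., Meng, D., and Yao, Q. Fast and provable nonconvex tensor RPCA. In *ICML*, PMLR 162:18211–18249, 2022.

Wang, T. and Wei, K. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446, 2024.

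Wei, K., Cai, J.-F., Chan, T. F., and Leung, S. Guarantees of Riemannian optimization for low rank matrix recovery. *SIAM Journal on Matrix Analysis and Applications*, 37(3):1198–1222, 2016.

Wu, T. Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent. arXiv:2501.01696, 2025.

## A. Proofs

The proof follows one cycle of the iteration.

- Truncating a slightly perturbed $\mathcal L^*$ gives a small entrywise error (Lemma A.3).
- Thresholding then leaves a small residual supported in $\Omega$ (Lemma A.2).
- That residual is again a small perturbation (Lemma A.1), also after the tangent projection (Lemma A.4).

Assumptions 5.1 and 5.2 are in force throughout.

### A.1. Basic Lemmas

Define the norm
$$\nu(\mathcal X)=\max\Big\{\|\mathcal X\|,\ \rho^{-1/2}\max_i\|\mathcal X(i,:,:)\|_F\Big\}.$$
Assumption 5.1 says that the projectors of $\mathcal L^*$ satisfy $\nu(\mathcal P^*)\le1$ and $\nu(\mathcal Q^*)\le1$.

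The *gain* $g(\mathcal Z)$ is the least $z\ge\|\mathcal Z\|$ such that
$$\nu(\mathcal Z\mathcal X)\le z\,\nu(\mathcal X)\quad\text{and}\quad\nu(\mathcal Z^H\mathcal X)\le z\,\nu(\mathcal X)\qquad\text{for all }\mathcal X.$$
Directly from this definition, $g$ is a norm with $g(\mathcal I)=1$, $g(\mathcal Z^H)=g(\mathcal Z)$ and $g(\mathcal Y\mathcal Z)\le g(\mathcal Y)g(\mathcal Z)$.

**Lemma A.1 (Norm inequalities).**

*(a) $\nu(\mathcal X\mathcal Y)\le\nu(\mathcal X)\|\mathcal Y\|$. Hence $g(\mathcal X)\le\max\{\nu(\mathcal X),\nu(\mathcal X^H)\}$. In particular, an orthogonal projector $\mathcal P$ has $g(\mathcal P)\le\nu(\mathcal P)$ and $g(\mathcal I-\mathcal P)\le1+\nu(\mathcal P)$.*

*(b) $\|\mathcal X\mathcal Y\|_\infty\le\rho\,\nu(\mathcal X)\,\nu(\mathcal Y^H)$.*

*(c) Suppose $|\hat{\mathbf E}_c(i,j)|\le A_{ij}$ for all $c,i,j$, where all row and column sums of $(A_{ij})$ are at most $h$. Then $g(\mathcal E)\le h$. In particular, $g(\mathcal E)\le\alpha nq\|\mathcal E\|_\infty$ if $\operatorname{supp}\mathcal E\subseteq\Omega$.*

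*Proof.* (a) Use $\|\mathcal X\mathcal Y\|\le\|\mathcal X\|\|\mathcal Y\|$, the bound $\|\hat{\mathbf X}_c(i,:)\hat{\mathbf Y}_c\|_2\le\|\hat{\mathbf X}_c(i,:)\|_2\|\mathcal Y\|$, and (1). The bounds on $g$ follow because $\|\cdot\|\le\nu(\cdot)$.

(b) We have $(\mathcal X\mathcal Y)_{ijt}=\sum_c\overline{\Phi_{ct}}\,\hat{\mathbf X}_c(i,:)\hat{\mathbf Y}_c(:,j)$ and $|\Phi_{ct}|\le1$. By Cauchy–Schwarz and (1), the modulus of this sum is at most $\|\mathcal X(i,:,:)\|_F\,\|\mathcal Y^H(j,:,:)\|_F$.

(c) Schur's bound gives $\|\mathcal E\|\le h$. Row $i$ of $\hat{\mathbf E}_c\hat{\mathbf X}_c$ is $\sum_j\hat{\mathbf E}_c(i,j)\hat{\mathbf X}_c(j,:)$. Concatenate these rows over $c$ and apply the triangle inequality to the sum over $j$. By (1),
$$\|(\mathcal E\mathcal X)(i,:,:)\|_F\le\sum_jA_{ij}\|\mathcal X(j,:,:)\|_F\le h\sqrt\rho\,\nu(\mathcal X).$$
The same argument applies to $\mathcal E^H$ with $(A_{ji})$. For the last claim, take $A_{ij}=\sum_t|\mathcal E_{ijt}|$ and use Assumption 5.2. ∎

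**Lemma A.2 (Thresholding).** *If $\|\mathcal L-\mathcal L^*\|_\infty\le\theta/4\le\zeta\le3\theta/4$, then $\mathcal S=\mathsf T_\zeta(\mathcal D-\mathcal L)$ satisfies $\operatorname{supp}\mathcal S\subseteq\Omega$ and $\|\mathcal S-\mathcal S^*\|_\infty\le\theta$.*

*Proof.* Each entry of $\mathcal D-\mathcal L$ is within $\theta/4$ of the corresponding entry of $\mathcal S^*$. So entries outside $\Omega$ are set to zero, and kept entries have error at most $\theta/4$. Where an entry is set to zero, $|\mathcal S^*_{ijt}|\le\zeta+\theta/4\le\theta$. ∎

### A.2. Truncation

**Lemma A.3.** *Let $\mathcal M=\mathcal L^*+\mathcal Z$ with $z:=g(\mathcal Z)\le\sigma_{\min}/20$. Let $\mathcal L=H_{\boldsymbol r}(\mathcal M)$ have projectors $\mathcal P,\mathcal Q$. Put $\Delta=\mathcal L-\mathcal L^*$ and $a=\max\{\nu(\mathcal P),\nu(\mathcal Q)\}$. Then $\mathcal L$ has multi-rank $\boldsymbol r$, and:*

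*(a) $|\bar\sigma_1(\mathcal M)-\sigma_{\max}|\le z$, $\ \bar\sigma_{s+1}(\mathcal M)\le z$, and $\|\Delta\|\le2z$;*

*(b) $1-1/a\le3z/\sigma_{\min}$ and $1\le a\le6/5$;*

*(c) $\nu(\Delta)\le5z$, $\ \nu(\Delta^H)\le5z$, and $\|\Delta\|_\infty\le8\rho z$.*

*Proof.* Apply Weyl's inequality in each transformed slice. The kept singular values are within $z$ of the nonzero singular values of $\mathcal L^*$, and the discarded ones are at most $z$. Since $\Delta=\mathcal Z-(\mathcal M-\mathcal L)$, this proves (a). It also shows that $\mathcal L$ has multi-rank $\boldsymbol r$, so $a\ge1$, and that $\|\mathcal L^\dagger\|\le1/(\sigma_{\min}-z)$.

Because $\mathcal L=\mathcal M\mathcal Q$ and $(\mathcal I-\mathcal P^*)\mathcal L^*=0$, the part of $\mathcal L$ outside the true column space is

$$\mathcal G:=(\mathcal I-\mathcal P^*)\mathcal L=(\mathcal I-\mathcal P^*)\mathcal Z\mathcal Q. \tag{5}$$

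Hence $\nu(\mathcal G)\le g(\mathcal I-\mathcal P^*)\,g(\mathcal Z)\,\nu(\mathcal Q)\le2az$.

For (b), write $\mathcal P=\mathcal L\mathcal L^\dagger=\mathcal P^*\mathcal P+\mathcal G\mathcal L^\dagger$. By Lemma A.1(a),
$$\nu(\mathcal P)\le1+\frac{2az}{\sigma_{\min}-z}\le1+\frac{3az}{\sigma_{\min}}.$$
The same argument for $\mathcal M^H$ gives this bound for $\nu(\mathcal Q)$. Thus $a\le1+3az/\sigma_{\min}$. Dividing by $a$ gives $1-1/a\le3z/\sigma_{\min}\le3/20$, so $a\le20/17<6/5$.

For (c), write $\Delta=\mathcal P^*\Delta+\mathcal G$. Then $\nu(\Delta)\le2z+2az\le5z$, and $\nu(\Delta^H)\le5z$ follows from the same argument for $\mathcal M^H$. Finally, $\mathcal G=\mathcal G\mathcal Q$, so Lemma A.1(b) gives
$$\|\Delta\|_\infty\le\rho\,\nu(\mathcal P^*)\nu(\Delta^H)+\rho\,\nu(\mathcal G)\nu(\mathcal Q)\le(5+2a^2)\rho z\le8\rho z.\qquad∎$$

### A.3. Trimming and Tangent Projection

The next lemma is needed only for EAPT.

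**Lemma A.4.** *In the setting of Lemma A.3, let $\mathbb T$ be the tangent space at $\operatorname{Trim}(\mathcal L)$. For every tensor $\mathcal E$,*
$$g\big(P_{\mathbb T}(\mathcal L^*+\mathcal E)-\mathcal L^*\big)\le4\,g(\mathcal E)+\frac{324\,\kappa^2z^2}{\sigma_{\max}}.$$

*Proof.* We have $\operatorname{Trim}(\mathcal L)=\mathcal W\mathcal L\mathcal W'$, where every transformed slice of $\mathcal W$ is $\operatorname{diag}(w_1,\dots,w_n)$, and $\mathcal W'$ is built in the same way from the weights of $\mathcal V$. Let $\tilde{\mathcal P},\tilde{\mathcal Q}$ be the projectors of this tensor. Put $\mathcal X=(\mathcal I-\tilde{\mathcal P})\mathcal P^*$ and $\mathcal Y=(\mathcal I-\tilde{\mathcal Q})\mathcal Q^*$. By (2),

$$P_{\mathbb T}(\mathcal L^*+\mathcal E)-\mathcal L^*=\tilde{\mathcal P}\mathcal E+(\mathcal I-\tilde{\mathcal P})\mathcal E\tilde{\mathcal Q}-\mathcal X\mathcal L^*\mathcal Y^H. \tag{6}$$

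*The terms containing $\mathcal E$.* Since $\|\mathcal U(i,:,:)\|_F=\|\mathcal P(i,:,:)\|_F\le a\sqrt\rho$, and likewise for $\mathcal V$, all weights lie in $[1/a,1]$. Their definition also gives $\nu(\mathcal W\mathcal P)\le1$. In each transformed slice, $\mathcal W\mathcal P$ has the same column space as $\mathcal W\mathcal L\mathcal W'$, and its nonzero singular values are at least $1/a$. Therefore
$$\tilde{\mathcal P}=(\mathcal W\mathcal P)(\mathcal W\mathcal P)^\dagger,\qquad \nu(\tilde{\mathcal P})\le\nu(\mathcal W\mathcal P)\,\|(\mathcal W\mathcal P)^\dagger\|\le a.$$
Likewise $\nu(\tilde{\mathcal Q})\le a$. So the first two terms on the right of (6) have total gain at most $(a+(1+a)a)\,g(\mathcal E)\le4g(\mathcal E)$.

*The last term.* Lemmas A.1(c) and A.3(b) give $g(\mathcal W)\le1$ and $g(\mathcal I-\mathcal W)\le1-1/a\le3z/\sigma_{\min}$. The projector $\mathcal I-\tilde{\mathcal P}$ annihilates
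$$\mathcal W\mathcal L(\mathcal L^*)^\dagger=\mathcal W\mathcal P^*+\mathcal W\Delta(\mathcal L^*)^\dagger.$$
Subtracting this tensor from $\mathcal P^*$, we get
$$\mathcal X=(\mathcal I-\tilde{\mathcal P})\big[(\mathcal I-\mathcal W)\mathcal P^*-\mathcal W\Delta(\mathcal L^*)^\dagger\big].$$
Using $\nu(\Delta)\le5z$, we conclude that
$$\nu(\mathcal X)\le(1+a)\,\frac{3z+5z}{\sigma_{\min}}\le\frac{18z}{\sigma_{\min}}.$$
Passing to adjoints gives the same bound for $\nu(\mathcal Y)$. By Lemma A.1(a),
$$g(\mathcal X\mathcal L^*\mathcal Y^H)\le\sigma_{\max}\,\nu(\mathcal X)\,\nu(\mathcal Y)\le324\,\kappa^2z^2/\sigma_{\max}.\qquad∎$$

### A.4. Proof of Proposition 5.3 and Theorems 5.4 and 5.5

Put $\mathcal Z_k=\mathcal M_k-\mathcal L^*$, $z_k=g(\mathcal Z_k)$ and $\mathcal E_k=\mathcal S^*-\mathcal S_k$. Let $K=1$ for APT and $K=5$ for EAPT. Define the target error levels
$$b_{-1}=4\sigma_{\max},\qquad b_0=\sigma_{\max},\qquad b_k=\begin{cases}4\gamma^{k-1}\sigma_{\max}&\text{for APT}\\ \gamma^k\sigma_{\max}&\text{for EAPT}\end{cases}\quad(k\ge1).$$
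In both cases, for all $k\ge0$,

$$K\eta\kappa\le1/512,\qquad b_{k-1}\le4\sigma_{\max},\qquad b_{k-1}\le16b_k. \tag{7}$$

We prove the following statements in the order $B_{-1},A_0,B_0,A_1,\dots$:
$$A_k:\quad z_k\le K\eta b_{k-1},\qquad\qquad B_k:\quad\|\mathcal L_k-\mathcal L^*\|_\infty\le\tfrac14\rho b_k\le\zeta_k\le\tfrac34\rho b_k.$$

**Base case.** Lemma A.1(a) and (b) give
$$\|\mathcal L^*\|_\infty=\|(\mathcal P^*\mathcal L^*)\mathcal Q^*\|_\infty\le\rho\sigma_{\max}.$$
Together with the hypothesis on $\beta_{\rm init}$, this is $B_{-1}$.

**From $A_k$ to $B_k$.** By $A_k$ and (7), we have $z_k\le\sigma_{\min}/128$ and $z_k\le b_k/32$. So Lemma A.3 applies to $\mathcal M_k$, and
$$\|\mathcal L_k-\mathcal L^*\|_\infty\le8\rho z_k\le\rho b_k/4.$$
Each of the three threshold rules for $k\ge0$ would give exactly $\rho b_k/2$ if $\bar\sigma_1(\mathcal M_k)$ were $\sigma_{\max}$ and $\bar\sigma_{s+1}(\mathcal M_k)$ were $0$. In each rule, the coefficients of these two quantities sum to at most $2\rho$. Lemma A.3(a) thus gives
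$$|\zeta_k-\rho b_k/2|\le2\rho z_k\le\rho b_k/16,$$
which proves $B_k$.

**From the statements up to $B_k$ to $A_{k+1}$.** By $B_k$, Lemma A.2 and Lemma A.1(c),

$$\operatorname{supp}\mathcal S_k\subseteq\Omega,\qquad\|\mathcal E_k\|_\infty\le\rho b_k,\qquad g(\mathcal E_k)\le\alpha nq\,\rho b_k=\eta b_k. \tag{8}$$

If $k=-1$ or the method is APT, then $\mathcal Z_{k+1}=\mathcal E_k$, so $z_{k+1}\le\eta b_k$.

For EAPT with $k\ge0$, we have $\mathcal Z_{k+1}=P_{\mathbb T_k}(\mathcal L^*+\mathcal E_k)-\mathcal L^*$. Also $b_{k-1}^2\le16\sigma_{\max}b_k$: this is an equality for $k=0$, and for $k\ge1$ it follows from $b_{k-1}\le\sigma_{\max}$ and (7). Lemma A.4, $A_k$ and $\eta\kappa^2\le10^{-6}$ now give

$$z_{k+1}\le4\eta b_k+324\cdot25\cdot16\,(\eta\kappa^2)\,\eta b_k\le(4+0.13)\,\eta b_k\le5\eta b_k. \tag{9}$$

This completes the induction.

**The bounds at each iteration.** The support and entrywise claims of all three results are $B_k$ and (8). The spectral claims follow from
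$$\|\mathcal L_k-\mathcal L^*\|\le2z_k\le2K\eta b_{k-1}.$$
Proposition 5.3 is the case $k=0$, $K=1$, in which $\beta$ and $\gamma$ play no role.

**The bound (4).** If $T\ge T_\epsilon$, then
$$\max\{b_{T-1},b_T\}\le4\gamma^{T-2}\sigma_{\max}\le\frac{4\epsilon}{5\mu s}.$$
Hence $\|\mathcal L_T-\mathcal L^*\|\le10\eta b_{T-1}\le8\alpha\epsilon$, and both entrywise errors are at most $\rho b_T\le\epsilon/(nq)$.

If $\alpha nq\ge1$, then $\epsilon/(nq)\le\alpha\epsilon$, and (4) follows. If $\alpha nq<1$, then $\mathcal S^*=0$, so the whole argument applies with $\alpha=0$. The spectral bound then gives $\mathcal L_T=\mathcal L^*$, and (4) holds again. ∎

### A.5. Two Refinements

The results of Section 5 do not depend on this subsection. In the setting of Lemma A.3, the relations $(\mathcal I-\mathcal P)\mathcal L=0$ and $\mathcal L(\mathcal I-\mathcal Q)=0$ give the standard identity

$$(\mathcal I-\mathcal P)\mathcal L^*(\mathcal I-\mathcal Q)=(\mathcal I-\mathcal P)\Delta\,(\mathcal L^*)^\dagger\,\Delta(\mathcal I-\mathcal Q). \tag{10}$$

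**Remark A.5 (EAPT without trimming).** If Trim is skipped, then $\tilde{\mathcal P}=\mathcal P$ and $\tilde{\mathcal Q}=\mathcal Q$, and the last term of (6) is the tensor (10). Both $(\mathcal I-\mathcal P)\Delta$ and $(\mathcal I-\mathcal Q)\Delta^H$ have $\nu$-norm at most $5(1+a)z\le11z$. So (10) has gain at most $121\kappa z^2/\sigma_{\max}$. Using this in (9) proves the conclusions of Theorem 5.5 for the untrimmed method, with its condition on $\alpha$ relaxed to $\alpha\le10^{-6}/(\mu s\kappa)$.

**Remark A.6 (The spectral constant for EAPT).** The constant $10$ in Theorem 5.5 can be lowered to $2.2$. The two summands in the middle of (2) have orthogonal column spaces, so every tangent projection satisfies $\|P_{\mathbb T}(\mathcal X)\|\le\sqrt2\|\mathcal X\|$.

The tangent projection at $\mathcal L$ annihilates $\mathcal Z-\Delta=\mathcal M-\mathcal L$. Hence $\Delta$ equals the tangent projection of $\mathcal Z$ minus the tensor (10), and
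$$\|\Delta\|\le\sqrt2\|\mathcal Z\|+4z^2/\sigma_{\min}.$$
For $k\ge1$, equation (6), with its last term bounded as in (9), gives $\|\mathcal Z_k\|\le(\sqrt2+0.13)\eta b_{k-1}$. Also $4z_k^2/\sigma_{\min}\le400(\eta\kappa)\,\eta b_{k-1}$. Therefore
$$\|\mathcal L_k-\mathcal L^*\|\le2.2\,\eta\gamma^{k-1}\sigma_{\max}.$$
For $\gamma\ge1/\sqrt{12}$, this is at most $8\alpha\mu s\gamma^k\sigma_{\max}$, the per-iteration bound in the appendix of Qiu et al. (2022).
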